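# A short proof of the Wasserstein error bound for kinetic Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalalyan and Riou-Durand bounded the Wasserstein error of the kinetic Langevin Monte Carlo algorithm (KLMC) for smooth, strongly log-concave targets. We give a short proof of their bound, with the same constants, the same range of friction and a weaker condition on the step size. In a suitably weighted norm, one step of the KLMC can be analysed like one step of gradient descent, by expanding a square. The only algebra needed is to write one quadratic form in two ways. The same tools yield the other two theorems of their paper, on the mixing of the diffusion and on the second-order algorithm. As a by-product, we reduce the dependence of the number of iterations on the condition number from $\kappa^{3/2}$ to $\kappa$, as conjectured by Yu, Karagulyan and Dalalyan.

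## 1. Introduction

A common way of sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^p$ is to discretize a diffusion that leaves $\pi$ invariant. One then wants an explicit bound on the distance between $\pi$ and the law of the $k$th iterate. We use the Wasserstein distance $W_2$, and we assume throughout that $f$ is twice differentiable with

$$
mI\preceq\nabla^2f(\theta)\preceq MI\qquad\text{for all }\theta\in\mathbb R^p, \tag{1}
$$

where $0<m\le M$. We write $\kappa=M/m$. The Euclidean norm is $|\cdot|$, and $\|X\|=(\mathbf E|X|^2)^{1/2}$ for a random vector $X$.

The kinetic Langevin diffusion with unit mass and friction $\gamma>0$ is

$$
dV_t=-\big(\gamma V_t+\nabla f(L_t)\big)\,dt+\sqrt{2\gamma}\,dW_t,\qquad dL_t=V_t\,dt, \tag{2}
$$

where $W$ is a standard Brownian motion. It has a unique strong solution, and the law $\mathcal N(0,I)\otimes\pi$ of $(V,L)$ is invariant (Pavliotis, 2014, Proposition 6.1). We take no other property of (2) for granted.

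Cheng et al. (2018) analysed the KLMC, which freezes the gradient in (2) during each time step. Dalalyan and Riou-Durand (2020), cited below as [DR], sharpened that analysis. We regard their error bound for the KLMC as their main theorem, and ask three questions.

- **Q1.** Can this bound be proved as directly as the convergence of gradient descent, with no loss in the constants or in the range of parameters?
- **Q2.** Does the same argument cover the other two theorems of [DR]?
- **Q3.** Does it tell us anything new about the KLMC?

Sections 2–4 state the results, with theorems numbered as in [DR]. Section 5 discusses earlier work, Section 6 concludes, and Sections 7–9 contain the proofs. The complete proof of the main theorem consists of Lemma 1 and Sections 8.1–8.2.

## 2. Mixing rate of the diffusion

Let $\mu\mathbf P_t^L$ denote the law of $L_t$ when $(V_0,L_0)\sim\mu$.

**Theorem 1.** *Let $\mu=\mu_1\otimes\mu_2$ and $\mu'=\mu_1\otimes\mu_2'$ be products of probability measures on $\mathbb R^p$. For all $\gamma,t>0$ and $v\in[0,\gamma/2)$,*

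$$
W_2(\mu\mathbf P_t^L,\mu'\mathbf P_t^L)\le\frac{\sqrt{2((\gamma-v)^2+v^2)}}{\gamma-2v}\,e^{-\beta t}\,W_2(\mu,\mu'),
\qquad
\beta=\frac{(m-v^2)\wedge((\gamma-v)^2-M)}{\gamma-2v}.
$$

The choice $v=0$ gives the rate $\{m\wedge(\gamma^2-M)\}/\gamma$ and the prefactor $\sqrt2$. (The preprint of [DR] prints $\sqrt2/\gamma$ for this special case. This is a misprint, since no prefactor below 1 is possible as $t\to0$.)

The original proof of Theorem 1 is already short, and ours uses the same Lyapunov function. We only observe that multiplication by $e^{vt}$ reduces the general case to the computation for $v=0$. Unlike in [DR], the error bound for the KLMC will not depend on this result.

## 3. Error bound for the KLMC

Fix a step size $h>0$. Both algorithms considered here replace the force in (2) by an approximation $g_t$:

$$
d\widetilde V_t=-(\gamma\widetilde V_t+g_t)\,dt+\sqrt{2\gamma}\,dW_t,\qquad d\widetilde L_t=\widetilde V_t\,dt. \tag{3}
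$$

The iterates are $(v_k,\vartheta_k)=(\widetilde V_{kh},\widetilde L_{kh})$, and $\nu_k$ is the law of $\vartheta_k$. As in [DR], the initial law of $(v_0,\vartheta_0)$ is always $\mathcal N(0,I)\otimes\nu_0$.

Put $\psi_0(t)=e^{-\gamma t}$ and $\psi_{j+1}(t)=\int_0^t\psi_j(s)\,ds$. With $\tau=kh$, variation of constants gives

$$
\begin{aligned}
\widetilde V_{\tau+s}&=\psi_0(s)\widetilde V_\tau+\int_0^s\psi_0(s-r)\big(\sqrt{2\gamma}\,dW_{\tau+r}-g_{\tau+r}\,dr\big),\\
\widetilde L_{\tau+s}&=\widetilde L_\tau+\psi_1(s)\widetilde V_\tau+\int_0^s\psi_1(s-r)\big(\sqrt{2\gamma}\,dW_{\tau+r}-g_{\tau+r}\,dr\big).
\end{aligned} \tag{4}
$$

The KLMC takes $g_{\tau+s}=\nabla f(\vartheta_k)$ for $0\le s<h$. Writing $\xi_k[\phi]=\sqrt{2\gamma}\int_0^h\phi(h-r)\,dW_{\tau+r}$, we recover its usual form:

$$
\begin{aligned}
v_{k+1}&=\psi_0(h)v_k-\psi_1(h)\nabla f(\vartheta_k)+\xi_k[\psi_0],\\
\vartheta_{k+1}&=\vartheta_k+\psi_1(h)v_k-\psi_2(h)\nabla f(\vartheta_k)+\xi_k[\psi_1].
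\end{aligned} \tag{5}
$$

**Theorem 2 (main theorem).** *Suppose that*

$$
\gamma^2\ge m+M\qquad\text{and}\qquad 4\gamma h\le\sigma:=1\wedge\frac{\gamma^2-M}{M}. \tag{6}
$$

*Then the KLMC satisfies, for every $k\ge0$,*

$$
W_2(\nu_k,\pi)\le\sqrt2\Big(1-\frac{0.75\,mh}{\gamma}\Big)^kW_2(\nu_0,\pi)+\frac{Mh\sqrt{2p}}{m}.
$$

Since $\sigma\ge m/M$, condition (6) holds under the assumptions $\gamma\ge\sqrt{m+M}$ and $h\le m/(4\gamma M)$ of [DR]. For $\gamma^2\ge2M$ it allows every $h\le1/(4\gamma)$.

Here is the idea of the proof. Let $x$, $u$ and $F$ be the differences of the positions, velocities and gradients of two copies of (5) driven by the same noise, and let $y=u+\gamma x$. One step acts by

$$
y\mapsto y-hF,\qquad u\mapsto u-\psi_1(h)\,(\gamma u+F).
$$

This is an explicit Euler step in which the two coordinates use different step sizes. We therefore weight each coordinate by the inverse of its step size. When the squared norm is expanded, the cross terms combine into one quadratic form $D$. Written in one way, $D$ dominates the squared norm. Written in another, it dominates the second-order terms.

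A variant of the first computation gives the following complement, which is not needed for the three theorems.

**Proposition 1.** *If $\gamma\ge2\sqrt M$ and $h\le1/(2\sqrt M)$, then the KLMC satisfies*

$$
W_2(\nu_k,\pi)\le\sqrt2\,e^{-mkh/(2\gamma)}\,W_2(\nu_0,\pi)+2h\sqrt{\kappa p}.
$$

Suppose that $W_2(\nu_0,\pi)\le\sqrt{p/m}$, which holds when $\vartheta_0$ minimizes $f$ (Durmus and Moulines, 2019, Proposition 1). For $\varepsilon\in(0,1)$, choose $\gamma=2\sqrt M$ and $h=\varepsilon/(4\sqrt M)$. Then $W_2(\nu_k,\pi)\le\varepsilon\sqrt{p/m}$ as soon as

$$
k\ge\frac{16\kappa}{\varepsilon}\log\frac3\varepsilon .
$$

Theorem 2 gives the order $\kappa^{3/2}/\varepsilon$, up to the same logarithm. The order $\kappa/\varepsilon$ was conjectured by Yu, Karagulyan and Dalalyan (2024, Section 4).

## 4. Error bound for the second-order KLMC

The algorithm KLMC2 of [DR] linearizes the gradient along the path of a particle that feels no force. With $H_k=\nabla^2f(\vartheta_k)$, it is (3) with

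$$
g_{\tau+s}=\nabla f(\vartheta_k)+H_k\Big(\psi_1(s)v_k+\sqrt{2\gamma}\int_0^s\psi_1(s-r)\,dW_{\tau+r}\Big),\qquad 0\le s<h. \tag{7}
$$

To see this, consider the convolutions $\varphi_2=\psi_0*\psi_1$ and $\varphi_3=\psi_1*\psi_1=\psi_0*\psi_2$ on $[0,\infty)$. Inserting (7) in (4) subtracts $H_k(\varphi_j(h)v_k+\xi_k[\varphi_j])$ from the two lines of (5), with $j=2$ and $j=3$ respectively. This is the recursion of [DR].

**Theorem 3.** *Suppose also that $\nabla^2f$ is $M_2$-Lipschitz for the spectral norm, and that*

$$
\gamma^2\ge m+M,\qquad h\le\frac{m}{5\gamma M}\wedge\frac{m}{4\sqrt{5p}\,M_2}.
$$

*Then the KLMC2 satisfies*

$$
W_2(\nu_k,\pi)\le\sqrt2\Big(1-\frac{mh}{3\gamma}\Big)^kW_2(\nu_0,\pi)+\frac{2h^2M_2p}{m}+\frac{h^2M\sqrt{2Mp}}{m}+\frac{6Mh}{m}\exp\Big(-\frac{m^2}{160M_2^2h^2}\Big).
$$

The last exponential is at most $e^{-p/2}$. The statement in [DR] is slightly weaker, with $4\gamma$ in place of $3\gamma$ and $8$ in place of $6$.

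## 5. Related work

The proof of Theorem 2 in [DR], like that of Cheng et al. (2018), first establishes contraction of the diffusion. It then introduces a third process, a diffusion restarted from each iterate. That process is not stationary, so its velocity needs a separate bound. The bound involves the current error, which must then be absorbed into the contraction factor. For Theorem 3, [DR] give another contraction argument, based on norms of block matrices. A textbook account of the KLMC is given by Chewi (2026, Section 5.3).

A second approach is to contract the algorithm itself and to measure the local error along the stationary diffusion. This is the plan we follow. It was used by Dalalyan (2017) for the overdamped algorithm, by [DR] for the KLMC2, and by Sanz-Serna and Zygalakis (2021) for the KLMC. In the kinetic case, the hard part has been the contraction:

- Sanz-Serna and Zygalakis reduce it to a family of eigenvalue problems.
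- Leimkuhler, Paulin and Whalley (2024) check the positivity of a block matrix through its Schur complement.
- Kim et al. (2025) compute and estimate the relevant eigenvalues over about a dozen pages. Their result also covers large values of $\gamma h$, but its hypothesis forces $\gamma^2\ge11M/6$, so it does not cover the whole range of Theorem 2.

Several of our ingredients are borrowed. The synchronous coupling is that of Cheng et al. The coordinates $(y,u)$, identity (9) below, and the Taylor expansion and truncation in Section 9 come from [DR]. The variable $y$ also appears in Eberle, Guillin and Zimmer (2019). Norms depending on the step size were used for splitting schemes by Leimkuhler, Paulin and Whalley. Bounding the second-order term by the cross term is the classical co-coercivity argument for gradient descent (see Baillon and Haddad, 1977). What we add is identity (10) and the weight $h/\psi_1(h)$, which together make that argument apply to the KLMC.

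Concerning Proposition 1, Pedrotti and Whalley (2026) obtained a bias proportional to $\sqrt\kappa$ for the overdamped algorithm by synchronous coupling. We are not aware of an earlier bound of this kind for the KLMC.

## 6. Conclusion

The answer to Q1 is yes. Theorem 2 follows from one expanded square and the stationary estimate $\|L_{t+s}-L_t\|\le s\sqrt p$. The proof needs no continuous-time contraction, no restarted diffusion, no bound on the velocity of the algorithm and no eigenvalues of block matrices.

As for Q2, Theorem 1 follows from the same identity, and Theorem 3 from the same recursion with a different remainder. As for Q3, the method relaxes the step-size condition and gives an iteration count linear in $\kappa$. Yu, Karagulyan and Dalalyan expected this gain to come from a non-synchronous coupling, but the synchronous one is enough.

## 7. The basic identity and the proof of the mixing rate

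Integrating $\nabla^2f$ along a segment shows that, for all $\theta,\theta'$,

$$
\nabla f(\theta)-\nabla f(\theta')=H(\theta-\theta')\quad\text{for a symmetric matrix $H$ with } mI\preceq H\preceq MI. \tag{8}
$$

**Lemma 1.** *Let $\gamma>0$, let $H$ be any symmetric matrix and let $x,u\in\mathbb R^p$. Set*

$$
y=u+\gamma x,\qquad F=Hx,\qquad G=\gamma u+F,\qquad D=\langle y,F\rangle+\langle u,G\rangle .
$$

*Then*

$$
\gamma D=\langle y,Hy\rangle+\langle u,(\gamma^2I-H)u\rangle, \tag{9}
$$

$$
\gamma D=\langle x,H(\gamma^2I-H)x\rangle+|G|^2. \tag{10}
$$

*Proof.* We have $\gamma D=\langle y+u,\gamma F\rangle+\gamma^2|u|^2$. Substituting $\gamma F=H(y-u)$ gives (9). Substituting instead $y+u=\gamma x+2u$ gives

$$
\gamma D=\gamma^2\langle x,F\rangle+2\gamma\langle u,F\rangle+\gamma^2|u|^2=\gamma^2\langle x,F\rangle-|F|^2+|G|^2,
$$

which is (10). ∎

*Proof of Theorem 1.* Couple $L_0\sim\mu_2$ and $L_0'\sim\mu_2'$ optimally, and draw $V_0=V_0'\sim\mu_1$ independently of them. Drive both diffusions by the same Brownian motion. By (8), the difference $z=L-L'$ solves $\ddot z+\gamma\dot z+H_tz=0$ with $\dot z_0=0$. Hence $x_t=e^{vt}z_t$ solves

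$$
\ddot x+\bar\gamma\dot x+\bar H_tx=0,\qquad\bar\gamma=\gamma-2v,\quad\bar H_t=H_t-v(\gamma-v)I.
$$

Apply Lemma 1 with $\bar\gamma$, $\bar H_t$ and $u=\dot x$, so that $\dot y=-F$ and $\dot u=-G$. The two matrices in (9) are

$$
\bar H_t=(H_t-v^2I)-v\bar\gamma I,\qquad\bar\gamma^2I-\bar H_t=\big((\gamma-v)^2I-H_t\big)-v\bar\gamma I,
$$

and both dominate $\bar\gamma(\beta-v)I$. Therefore

$$
\frac{d}{dt}\big(|y|^2+|u|^2\big)=-2D\le-2(\beta-v)\big(|y|^2+|u|^2\big).
$$

Since $y_0=(\gamma-v)z_0$ and $u_0=vz_0$, Gronwall's lemma gives

$$
\bar\gamma e^{vt}|z_t|=|y_t-u_t|\le\sqrt{2((\gamma-v)^2+v^2)}\;e^{-(\beta-v)t}|z_0|.
$$

It remains to take $\mathbb L_2$-norms and use $\|z_0\|=W_2(\mu_2,\mu_2')\le W_2(\mu,\mu')$. ∎

## 8. Proofs for the first-order KLMC

### 8.1. One step is a contraction

Assume (6), and put

$$
\psi=\psi_1(h)=\frac{1-e^{-\gamma h}}{\gamma},\qquad N(y,u)^2=|y|^2+\frac h\psi\,|u|^2,\qquad\rho=1-\frac{0.75\,mh}{\gamma}\in(0,1).
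$$

Since $h\ge\psi\ge h-\gamma h^2/2\ge7h/8$, the norm $N$ satisfies

$$
|y|^2+|u|^2\le N(y,u)^2\le\tfrac87\big(|y|^2+|u|^2\big). \tag{11}
$$

**Lemma 2.** *In the notation of Lemma 1, if $mI\preceq H\preceq MI$, then $N(y-hF,\,u-\psi G)\le\rho\,N(y,u)$.*

*Proof.* Write $N=N(y,u)$. Both $H$ and $\gamma^2I-H$ dominate $mI$, so (9) and (11) give $\gamma D\ge\frac78mN^2$.

Every eigenvalue $\lambda$ of $H$ satisfies $\gamma^2-\lambda\ge\sigma M\ge\sigma\lambda$. So (10) gives $\gamma D\ge\sigma(|F|^2+|G|^2)$, and then $h(|F|^2+|G|^2)\le D/4$ by (6). Expanding the square,

$$
\begin{aligned}
N(y-hF,\,u-\psi G)^2&=N^2-2hD+h^2|F|^2+h\psi|G|^2\\
&\le N^2-\frac74hD\le\Big(1-\frac{49\,mh}{32\,\gamma}\Big)N^2\le\rho^2N^2,
\end{aligned}
$$

because $49/32>3/2$. ∎

### 8.2. Proof of Theorem 2

We may assume $W_2(\nu_0,\pi)<\infty$. Couple $\widetilde L_0\sim\nu_0$ and $L_0\sim\pi$ optimally, and draw $\widetilde V_0=V_0\sim\mathcal N(0,I)$ independently of them. Drive (2) and (3) by the same Brownian motion, independent of the initial values. The process $(V,L)$ is then stationary. Put

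$$
x_t=\widetilde L_t-L_t,\qquad u_t=\widetilde V_t-V_t,\qquad y_t=u_t+\gamma x_t,\qquad A_k=\|N(y_{kh},u_{kh})\|.
$$

Since $u_0=0$ and $\gamma x=y-u$, we have

$$
A_0=\gamma W_2(\nu_0,\pi),\qquad W_2(\nu_k,\pi)\le\|x_{kh}\|\le\sqrt2\,A_k/\gamma. \tag{12}
$$

The noise cancels when (2) is subtracted from (3), leaving

$$
\dot y_t=-\Delta_t,\qquad\dot u_t=-\gamma u_t-\Delta_t,\qquad\text{where }\Delta_t=g_t-\nabla f(L_t). \tag{13}
$$

Fix $\tau=kh$ and let $F=\nabla f(\widetilde L_\tau)-\nabla f(L_\tau)$, which equals $Hx_\tau$ with $H$ as in (8). Define the remainder $R_s=\Delta_{\tau+s}-F$. Solving (13) and using $e^{-\gamma h}=1-\gamma\psi$, we get

$$
\begin{pmatrix}y_{\tau+h}\\u_{\tau+h}\end{pmatrix}
=\begin{pmatrix}y_\tau-hF\\u_\tau-\psi(\gamma u_\tau+F)\end{pmatrix}
-\int_0^h\begin{pmatrix}R_s\\e^{-\gamma(h-s)}R_s\end{pmatrix}ds .
$$

Lemma 2 applies to the first term. By (11), the $N$-norm of the integrand is at most $(1+h/\psi)^{1/2}|R_s|\le\sqrt{15/7}\,|R_s|\le\frac32|R_s|$. Minkowski's inequality therefore yields

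$$
A_{k+1}\le\rho A_k+\frac32\int_0^h\|R_s\|\,ds. \tag{14}
$$

So far we have not used the form of $g$. For the KLMC, $R_s=\nabla f(L_\tau)-\nabla f(L_{\tau+s})$, and stationarity gives

$$
\|R_s\|\le M\int_0^s\|V_{\tau+r}\|\,dr=Ms\sqrt p .
$$

Thus $A_{k+1}\le\rho A_k+0.75\,Mh^2\sqrt p$. Summing the geometric series gives $A_k\le\rho^kA_0+\gamma Mh\sqrt p/m$. By (12), this is Theorem 2. ∎

### 8.3. Proof of Proposition 1

We keep the coupling and equations (13), which do not require (6). For $t=\tau+s$ with $0\le s<h$, put $b=\frac\gamma2(\widetilde L_t-\widetilde L_\tau)$. Applying (8) to the points $\widetilde L_\tau$ and $L_t$ gives

$$
\gamma\Delta_t=H_t\big((y-b)-(u+b)\big).
$$

Since $y+u=(y-b)+(u+b)$, the difference of squares behind (9) appears again:

$$
\begin{aligned}
\frac\gamma2\,\frac d{dt}\big(|y|^2+|u|^2\big)&=-\langle y+u,\gamma\Delta_t\rangle-\gamma^2|u|^2\\
&\le-m|y-b|^2+M|u+b|^2-\gamma^2|u|^2\\
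&\le-\frac m2|y|^2-\frac{\gamma^2}2|u|^2+3M|b|^2 .
\end{aligned}
$$

The last line uses $|y-b|^2\ge\frac12|y|^2-|b|^2$, $|u+b|^2\le2|u|^2+2|b|^2$ and $\gamma^2\ge4M$.

Let $E_t=\|y_t\|^2+\|u_t\|^2$ and $U=\int_\tau^{\tau+h}\|u_t\|^2dt$. From $\widetilde V=V+u$ and the Cauchy–Schwarz inequality, $\|\widetilde L_t-\widetilde L_\tau\|^2\le2s^2p+2sU$. Taking expectations and using $m\le\gamma^2/4$, we find

$$
\dot E_t\le-\frac m\gamma E_t-\frac{3\gamma}4\|u_t\|^2+3M\gamma\,(s^2p+sU).
$$

Multiply by $e^{-m(h-s)/\gamma}$, which lies in $[\frac12,1]$ because $mh/\gamma\le\frac14$, and integrate over the step:

$$
E_{\tau+h}\le e^{-mh/\gamma}E_\tau+M\gamma h^3p+\frac{3\gamma}8\,(4Mh^2-1)\,U .
$$

The last term is nonpositive. Since $1-e^{-mh/\gamma}\ge mh/(2\gamma)$, iteration gives

$$
E_{kh}\le\gamma^2\big(e^{-mkh/\gamma}W_2^2(\nu_0,\pi)+2\kappa h^2p\big).
$$

The claim follows from $W_2^2(\nu_k,\pi)\le\|x_{kh}\|^2\le2E_{kh}/\gamma^2$. ∎

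## 9. Proof for the second-order KLMC

The assumptions of Theorem 3 imply (6). Hence (12) and (14) hold for the force (7), and it remains to bound $\|R_s\|$. Put

$$
H_*=\nabla^2f(L_\tau),\qquad\ell=L_{\tau+s}-L_\tau,\qquad Z=\psi_1(s)V_\tau+\sqrt{2\gamma}\int_0^s\psi_1(s-r)\,dW_{\tau+r}.
$$

The bracket in (7) equals $Z+\psi_1(s)u_\tau$, so

$$
R_s=\psi_1(s)H_ku_\tau+(H_k-H_*)Z+H_*(Z-\ell)-\big[\nabla f(L_\tau+\ell)-\nabla f(L_\tau)-H_*\ell\big].
$$

We bound the $\mathbb L_2$-norms of the four terms in turn.

*First term.* Since $\psi_1(s)\le s$, its norm is at most $sMA_k\le s\,\frac{m}{5\gamma h}A_k$.

*Second term.* The vector $Z$ is $\mathcal N(0,q(s)I)$, where $q(s)=\psi_1(s)^2+2\gamma\int_0^s\psi_1^2$. We have $q'=2\psi_1(\psi_0+\gamma\psi_1)=2\psi_1$, so $q(s)\le s^2$. Thus $|Z|^2\le s^2\chi$ for a random variable $\chi\sim\chi^2_p$.

Set $a=m^2/(4M_2h)^2$, so that $a\ge5p$. The spectral norm of $H_k-H_*$ is at most $M\wedge M_2|x_\tau|$, and $\chi\le a+3e^{(\chi-a)/3}$. Consequently,

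$$
|(H_k-H_*)Z|^2\le s^2\big(aM_2^2|x_\tau|^2+3M^2e^{(\chi-a)/3}\big).
$$

Now $\mathbf Ee^{\chi/3}=3^{p/2}\le e^{2p/3}\le e^{2a/15}$. Together with (12), this gives

$$
\|(H_k-H_*)Z\|\le s\Big(\frac{\sqrt2\,m}{4\gamma h}A_k+\sqrt3\,Me^{-a/10}\Big).
$$

*Third term.* Formula (4), applied to the diffusion itself, gives $Z-\ell=\int_0^s\psi_1(s-r)\nabla f(L_{\tau+r})\,dr$. Integration by parts gives $\int|\nabla f|^2d\pi=\int\operatorname{tr}(\nabla^2f)\,d\pi\le Mp$. So the norm of this term is at most $\frac12s^2M\sqrt{Mp}$.

*Fourth term.* By Taylor's formula, its length is at most $\frac12M_2|\ell|^2$. By stationarity and Minkowski's inequality,

$$
(\mathbf E|\ell|^4)^{1/2}\le s^2(\mathbf E|V_0|^4)^{1/2}=s^2\sqrt{p^2+2p}\le\sqrt3\,ps^2.
$$

We insert the four bounds in (14). Since $\frac15+\frac{\sqrt2}4\le\frac59$, the coefficient of $A_k$ is at most $\rho+\frac34\cdot\frac59\cdot\frac{mh}\gamma=1-\frac{mh}{3\gamma}$. Therefore

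$$
A_{k+1}\le\Big(1-\frac{mh}{3\gamma}\Big)A_k+\frac{h^3}4\Big(\sqrt3\,M_2p+M\sqrt{Mp}\Big)+\frac{3\sqrt3}4Mh^2e^{-a/10}.
$$

Summing the geometric series and using (12),

$$
W_2(\nu_k,\pi)\le\sqrt2\Big(1-\frac{mh}{3\gamma}\Big)^kW_2(\nu_0,\pi)+\frac{3\sqrt6}4\,\frac{h^2M_2p}m+\frac34\,\frac{h^2M\sqrt{2Mp}}m+\frac{9\sqrt6}4\,\frac{Mh}m\,e^{-a/10}.
$$

As $3\sqrt6/4<2$, $9\sqrt6/4<6$ and $a/10=m^2/(160M_2^2h^2)$, Theorem 3 follows. ∎

## References

Baillon, J.-B. and Haddad, G. (1977). Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.* 26, 137–150.

Cheng, X., Chatterji, N. S., Bartlett, P. L. and Jordan, M. I. (2018). Underdamped Langevin MCMC: a non-asymptotic analysis. *COLT*. arXiv:1707.03663.

Chewi, S. (2026). *Log-Concave Sampling*. Book draft.

Dalalyan, A. S. (2017). Further and stronger analogy between sampling and optimization: Langevin Monte Carlo and gradient descent. *COLT*.

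[DR] Dalalyan, A. S. and Riou-Durand, L. (2020). On sampling from a log-concave density using kinetic Langevin diffusions. *Bernoulli* 26, 1956–1988. arXiv:1807.09382.

Durmus, A. and Moulines, É. (2019). High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli* 25, 2854–2882.

Eberle, A., Guillin, A. and Zimmer, R. (2019). Couplings and quantitative contraction rates for Langevin dynamics. *Ann. Probab.* 47. arXiv:1703.01617.

Kim, K., Gruffaz, S., Park, J. W. and Durmus, A. O. (2025). Analysis of kinetic Langevin Monte Carlo under the stochastic exponential Euler discretization from underdamped all the way to overdamped. arXiv:2510.03949.

Leimkuhler, B., Paulin, D. and Whalley, P. A. (2024). Contraction and convergence rates for discretized kinetic Langevin dynamics. *SIAM J. Numer. Anal.* 62. arXiv:2302.10684.

Pavliotis, G. A. (2014). *Stochastic Processes and Applications*. Springer.

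Pedrotti, F. and Whalley, P. A. (2026). Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.

Sanz-Serna, J. M. and Zygalakis, K. C. (2021). Wasserstein distance estimates for the distributions of numerical approximations to ergodic stochastic differential equations. *J. Mach. Learn. Res.* 22. arXiv:2104.12384.

Yu, L., Karagulyan, A. and Dalalyan, A. S. (2024). Langevin Monte Carlo for strongly log-concave distributions: randomized midpoint revisited. *ICLR*. arXiv:2306.08494.
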